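# Adam can learn after ℓ₂-regularization collapses the loss landscape of ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the $\ell_2$-regularization coefficient is large relative to the output scaling, zero is the only global minimum of a wide ReLU network. Eshima and Yamada observed that Adam nevertheless keeps nonzero weights, and they left the explanation open. We prove that Adam with short moment memory can fit the data to any accuracy in this regime and keep the fit forever, although the objective has no stationary point other than zero. For networks with at least three layers in the neural tangent parametrization, this holds from small Gaussian initialization and for every constant regularization coefficient. The penalty drives each weight into a period-two oscillation, and these oscillations act as a random network that the penalty cannot shrink. Under explicit stability conditions, we determine the learned function at every depth, uniformly over an infinite time horizon. It is kernel regression with an explicit kernel. Adam's stabilizing constant adds a negative part to this kernel and can make the network worse than the zero predictor.

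## 1 Introduction

Loss landscape analysis studies a learning problem through the minima and stationary points of its objective. For $\ell_2$-regularized two-layer ReLU networks, these sets are now described in considerable detail [2, 3]. Eshima and Yamada [1] let the output scaling $m^{-a}$ and the regularization coefficient $m^{-\delta}$ depend on the width $m$. They proved that the global minima collapse to zero when $\delta<a$. In their experiments, SGD followed this collapse, while AdamW and Adam did not. AdamW does not optimize the regularized objective [5, 6], so its behavior need not reflect that landscape. The Adam experiment is more puzzling, because there the optimizer receives the gradient of the collapsed objective itself.

In this paper, we ask whether the weights that Adam keeps can carry information about the data. We show that they can carry an arbitrarily accurate fit (Theorem 2), and we identify the function they compute (Theorem 4). For two layers, learning persists throughout $a-\frac12<\delta<a$, and the mechanism fails for $\delta<a-\frac12$. Hence even a complete description of the stationary points can miss what Adam learns. Related work is discussed in Appendix A, and all proofs are in Appendix B.

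**Problem Setting.** The network has $D\ge2$ layers of weights and hidden width $m$:
$$
f_\theta(x)=\frac1\alpha W_D\big(W_{D-1}\cdots(W_1x)_+\cdots\big)_+,\qquad
L(\theta)=\ell(f_\theta(X))+\frac\beta2\|\theta\|_2^2 .
$$
The inputs $X\in\mathbb R^{n\times d}$ are fixed. The loss $\ell:\mathbb R^n\to[0,\infty)$ is convex with a 1-Lipschitz gradient. Examples are the squared loss $\frac12\|\cdot-Y\|_2^2$ and the logistic loss. Every training or test input is assumed to satisfy $x^\top\varsigma\ne0$ for all $\varsigma\in\{\pm1\}^d$, which holds for almost every $x$. We set
$$
\alpha=m^a,\qquad \beta=\beta_0m^{-\delta}\quad(\beta_0>0),\qquad \nu=\frac12-\frac{a-D\delta/2}{D-1}.
$$

We run full-batch Adam [4] on $L$, with the convention $\mathrm{ReLU}'(0)=0$. Let $\beta_1,\beta_2\in[0,1)$, $g_t=\nabla L(\theta_t)$ and $M_{-1}=V_{-1}=0$. Coordinatewise,
$$
M_t=\beta_1M_{t-1}+(1-\beta_1)g_t,\quad V_t=\beta_2V_{t-1}+(1-\beta_2)g_t^2,\quad
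\theta_{t+1}=\theta_t-\frac{\eta\hat M_t}{\hat V_t^{1/2}+\epsilon},\tag{1}
$$
where $\hat M_t=M_t/(1-\beta_1^{t+1})$ and $\hat V_t=V_t/(1-\beta_2^{t+1})$. Define
$$
\kappa=\frac{1-\beta_1}{1+\beta_1},\qquad \bar\epsilon=\frac{\epsilon}{\beta\eta},\qquad \zeta=\frac\kappa2-\bar\epsilon,\qquad
\gamma=\frac{(\eta\zeta)^{2D-2}m^{D-1}}{\alpha^2\beta}.
$$
We assume $\zeta>0$ and call $\gamma$ the **gain**. As $m\to\infty$ we hold $\beta_1,\beta_2,\bar\epsilon,\gamma$ fixed, which determines $\eta$ and $\epsilon$. In the neural tangent parametrization $a=(D-1)/2$ with $\delta=0$, we have $\nu=0$, and $\eta,\epsilon,\beta$ are all independent of the width.

We consider two initializations.

- **(S)** $\theta_0=\eta\zeta_0s$, where $\zeta_0>0$ is fixed and $s$ has independent uniform $\pm1$ entries.
- **(G)** $\theta_0$ has independent $N(0,\tau^2)$ entries with $0<\tau\le\eta m^{-3}$. In this case we take $\epsilon=0$ and $\nu\ge0$, and we put $s=\operatorname{sign}(g_0)$.

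## 2 Effects of Adam on a collapsed loss landscape

### 2.1 Collapse of stationary points due to ℓ₂-regularization

For $D=2$, the condition $\nu<\frac12$ is the collapse condition $\delta<a$ of [1, Theorem 1]. The following simple extension shows that it removes every nonzero stationary point, at any depth.

**Proposition 1.** *If $\nu<\frac12$, then for sufficiently large $m$,*
$$\langle\theta,\nabla L(\theta)\rangle\ge\tfrac\beta2\|\theta\|_2^2\quad\text{for all }\theta .$$
*Thus $L$ increases along every ray from the origin, zero is its only stationary point, and gradient flow converges to zero from every initialization.*

### 2.2 Fitting the data after the collapse

Both cases of the next theorem lie inside the regime of Proposition 1.

**Theorem 2.** *Let $\ell$ be the squared loss, and assume one of the following.*

*(1) $D\ge3$, $0\le\nu<\frac18$, no two training inputs are parallel, and the initialization is (G), or (S) with $\zeta_0=\frac12$.*

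*(2) $D=2$, $a-\frac12<\delta<a$, the training inputs are linearly independent, and the initialization is (S) with $\zeta_0=\frac12$.*

*For every $\iota>0$ there are $\gamma,\bar b>0$ with the following property. If $\epsilon=0$, $0<\beta_2<\bar b$ and $\beta_1\le\beta_2^2$, then for sufficiently large $m$, with probability at least $1-\iota$,*
$$\|f_{\theta_t}(X)-Y\|_2\le\iota\qquad\text{for all }t\ge\log m .$$

Case (1) includes the neural tangent parametrization with any constant $\beta$, however large. In case (2), linear independence can be replaced by nonsingularity of the matrix $\Theta_{\rm ev}(X,X)$ in (3).

The theorem also has a version for the standard values $(\beta_1,\beta_2)=(0.9,0.999)$. Suppose that the learning rate equals $\eta$ at every $j$-th step and is zero otherwise. The gradient is then constant within each block of $j$ steps, so the blocks follow (1) exactly with parameters $(\beta_1^j,\beta_2^j)$. For large $j$, Theorem 2 applies with time counted in blocks.

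### 2.3 The function learned by Adam

#### 2.3.1 Oscillation of a single weight

In the collapsed regime, the penalty dominates each coordinate of the gradient. We therefore start from the **scalar orbit** $(\zeta_t)$, obtained by running (1) on $z^2/2$ from $\zeta_0$, with learning rate 1 and stabilizing constant $\bar\epsilon$. For (G) we use $\zeta_0=0^+$, which means $\zeta_1=-1$ and $M_0=V_0=0$.

Without bias correction, this recursion has the two-cycle $\zeta_t=\pm\zeta$, $M_t=\kappa\zeta_t$, $V_t=\zeta^2$; see [7]. Put $\rho=2\zeta/\kappa\in(0,1]$, $\chi=\bar\epsilon/\zeta$, and
$$
P(q)=2q\big[(1+\beta_1)(q+\beta_2)-\rho(1-\beta_2)(q-\beta_1)\big],\qquad Q(q)=(q-1)(q-\beta_1)(q+\beta_2)+P(q).
$$
We call $(\beta_1,\beta_2,\bar\epsilon,\zeta_0)$ **admissible** if

- **(A1)** $\zeta_t\neq0$ for $t\ge1$, and $\zeta_t-e_t\zeta\to0$ for an alternating sequence of signs $e_t$;
- **(A2)** all roots of $Q$ lie in the open unit disc.

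These conditions involve neither the network nor the data. Condition (A2) says that the cycle is linearly stable. The function $G=P/Q$ describes its response to a small force, and we define
$$\Gamma=\max_{|q|=1}\big(-\operatorname{Re}G(q)\big).$$
Direct substitution gives $G(1)=1$ and $G(-1)=-\chi$. In particular, $\Gamma\ge\chi$.

**Proposition 3.** *The following settings are admissible.*

*(1) $\beta_1=0$, $\zeta_0=\zeta$, and any $\beta_2\in[0,1)$ and $\bar\epsilon\in[0,\frac12)$ that are not both zero.*

*(2) $\bar\epsilon=0$, $\zeta_0\in\{0^+,\frac12\}$, and $\beta_1\le\beta_2^2$ with $\beta_2>0$ sufficiently small. In this case $\Gamma\le64\beta_2$.*

*(3) Any $\beta_1,\beta_2\in[0,1)$, with $\zeta_0=\zeta$ and $\bar\epsilon$ sufficiently close to $\kappa/2$.*

*Admissibility with $\zeta_0>0$ is preserved under small changes of all four parameters.*

#### 2.3.2 Limit of the network

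We need the tangent kernels of the two networks with weights $s$ and $-s$. Take indices $i=(x,e)$ and $i'=(x',e')$ with $e,e'\in\{\pm1\}$. Let $\Sigma^0_{ii'}=x^\top x'$ and $Z^1_i=e\,x^\top\varsigma$, where $\varsigma$ is uniform on $\{\pm1\}^d$. For $l\ge2$, let $Z^l$ be centered Gaussian with covariance $ee'\Sigma^{l-1}_{ii'}$. Define
$$
\Sigma^l_{ii'}=\mathbb E\,(Z^l_i)_+(Z^l_{i'})_+,\qquad
\Theta_{ee'}(x,x')=\sum_{l=1}^D\Sigma^{l-1}_{ii'}\prod_{k=l}^{D-1}\Big(ee'\,\mathbb P(Z^k_i>0,\ Z^k_{i'}>0)\Big).\tag{2}
$$
By the symmetry $\varsigma\mapsto-\varsigma$, this depends on $e,e'$ only through their product. Put $\Theta_{\rm ev}=\frac12(\Theta_++\Theta_-)$ and $\Theta_{\rm od}=\frac12(\Theta_+-\Theta_-)$. Both kernels are positive semidefinite (Lemma 8). For $D=2$,
$$
\Theta_{\rm ev}(x,x')=\tfrac14\mathbb E\Big[|x^\top\varsigma|\,|x'^\top\varsigma|+x^\top x'\operatorname{sign}(x^\top\varsigma)\operatorname{sign}(x'^\top\varsigma)\Big],\qquad
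\Theta_{\rm od}(x,x')=\tfrac12x^\top x'.\tag{3}
$$

**Theorem 4.** *Fix an admissible setting and a gain with $\gamma\,\Gamma\,\|\Theta_+(X,X)\|_{\rm op}<1$. Assume $\nu<\nu_D$, where $\nu_2=\frac12$ and $\nu_D=\frac18$ for $D\ge3$. Let $\vartheta=\eta\zeta s$. Then the equations*
$$
\hat f_e(x)=f_{e\vartheta}(x)+\gamma\Big(\tfrac{1-\chi}2\,\Theta_+(x,X)\,r_e+\tfrac{1+\chi}2\,\Theta_-(x,X)\,r_{-e}\Big),\qquad r_e=-\nabla\ell(\hat f_e(X)),\tag{4}
$$
*for $e=\pm1$ have a unique solution. Under (S) or (G), for every fixed $x$, in probability as $m\to\infty$,*
$$
\sup_{t\ge\log m}\frac{\|\theta_t-e_t\vartheta\|_\infty}{\eta}\to0,\qquad
\sup_{t\ge\log m}\frac{|f_{\theta_t}(x)-\hat f_{e_t}(x)|}{1+m^{-\nu}}\to0 .
$$

To interpret (4), take $\epsilon=0$ and write the two phases as $c\pm\vartheta$. Their average penalty is $\frac\beta2(\|\vartheta\|_2^2+\|c\|_2^2)$. Adam's normalization fixes $\|\vartheta\|_2$, so the penalty acts only on the center $c$. Equations (4) are the infinite-width optimality conditions for
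$$\min_c\ \tfrac12\big[\ell(f_{c+\vartheta}(X))+\ell(f_{c-\vartheta}(X))\big]+\tfrac\beta2\|c\|_2^2$$
with both networks linearized in $c$. Thus regularization toward zero becomes regularization toward a random network.

**Corollary 5.** *In Theorem 4, let $\ell$ be the squared loss, and assume (S) or $D\ge3$.*

*(1) If $\nu>0$, then uniformly over $t\ge\log m$, in probability,*
$$f_{\theta_t}(x)\to k(x,X)\big(I+k(X,X)\big)^{-1}Y,\qquad k=\gamma(\Theta_{\rm ev}-\chi\Theta_{\rm od}).$$

*(2) If $\nu<0$, then $\inf_{t\ge\log m}\big[\ell(f_{\theta_t}(X))+\ell(f_{\theta_{t+1}}(X))\big]\to\infty$ in probability.*

At a fixed stable gain, the threshold is therefore $\nu=0$. For two layers this is $\delta=a-\frac12$. The negative part of $k$ also shows that avoiding collapse need not be beneficial.

**Corollary 6.** *Let $\ell$ be the squared loss, let $0<\nu<\nu_D$, and use (S) with $\zeta_0=\zeta$.*

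*(1) Suppose $\Theta_{\rm ev}(X,X)Y\ne0$. For $\beta_1=\epsilon=0$, every $\beta_2\in(0,1)$, and every gain allowed in Theorem 4, the limiting loss is smaller than $\ell(0)$.*

*(2) Suppose $\Theta_{\rm od}(X,X)Y\neq0$, which for $D=2$ means $X^\top Y\ne0$. For every $\beta_1,\beta_2\in[0,1)$, there are $\bar\epsilon$ and $\gamma$ for which the limiting loss is larger than $\ell(0)$.*

## 3 Conclusion

We showed that Adam can learn from an objective whose only stationary point is zero, and we computed the function it learns for all late times. The learning comes from the linear response of a self-sustained oscillation, so it is invisible to an analysis of stationary points.

The results have three limitations. First, they concern full-batch training with a stable scalar cycle. At a constant learning rate, $(\beta_1,\beta_2,\bar\epsilon)=(0.9,0.999,0)$ violates (A2). We therefore do not claim to describe default Adam or the particular run in [1]. Second, for $D\ge3$ the range $\frac18\le\nu<\frac12$ remains open. Third, for $D=2$ under (G), the labels bias the signs $s$. Theorem 4 still holds in that case, but we do not claim an accurate fit.

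# Appendix

## A Related Work

**Regularized Loss Landscapes.** The global minima of two-layer networks are studied through convex duality in [2] and through activation regions in [3]. The width-dependent setting, the collapse theorem, and the question answered here come from [1]. Proposition 1 is an elementary extension of that collapse theorem.

**Oscillations of Adaptive Methods.** Bock and Weiß [7] found two-cycles of Adam on quadratics. The condition $\zeta>0$ is the instability threshold of [8], applied to the penalty. Central flows [9] model the time average of oscillating optimizers. Fong and Yang [10] study Adam's oscillations and gradient reversal, and Chen and Bruna [11] study period-two orbits of gradient descent. The scalar cycle and the split into a center and an oscillation are thus known ideas. To our knowledge, it has not been shown before that the oscillation supplies features with which a collapsed objective can be learned.

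**Infinite-Width Training Dynamics.** Under gradient flow, $\ell_2$-regularization makes the tangent kernel [12] decay to zero [13]. Kernel ridge regression arises when the penalty is instead centered at the initialization [14]. Theorem 4 shows that Adam can create such a center itself. Infinite-width limits of Adam have been obtained for a fixed number of steps [15], and long-time behavior has been studied in continuous time [16]. Our limit keeps the steps discrete and is uniform in time.

**Proof Techniques.** Lemma 7 adapts the gate-counting argument of [17] to sign weights. The positivity argument in Lemma 8 is standard [18]. The contraction in Section B.4 is the circle criterion from control theory, used as in [19].

## B Proofs for main

Constants $c,C>0$ and rates $\omega\in(0,1)$ do not depend on $m$ or $t$, and they may change between lines. "With high probability" means with probability tending to one as $m\to\infty$.

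### B.1 Proof of Proposition 1

Write $f=f_\theta(X)$. Homogeneity gives $\langle\theta,\nabla L\rangle=D\langle\nabla\ell(f),f\rangle+\beta\|\theta\|_2^2$, also for Clarke subgradients. By convexity and $\ell\ge0$,
$$\langle\nabla\ell(f),f\rangle\ge\ell(f)-\ell(0)\ge-\min\{\ell(0),\|\nabla\ell(0)\|\,\|f\|\}\ge-C\|f\|^{2/D}.$$
Since $\|f\|\le C\|\theta\|_2^D/\alpha$, we obtain $\langle\theta,\nabla L\rangle\ge(\beta-C\alpha^{-2/D})\|\theta\|_2^2$. The condition $\nu<\frac12$ says exactly that $\beta\alpha^{2/D}\to\infty$. ∎

### B.2 Proof of Proposition 3

We first linearize the cycle. Suppose that the scalar gradient is $z_t-b_t$. Let $\Delta=(\Delta^1,\Delta^2,\Delta^3)$ be the deviation of the state $(z_t,M_{t-1},V_{t-1})$ from the cycle, with the third entry multiplied by $e_{t-1}/(2\zeta)$. Differentiating (1) without bias correction gives
$$
\begin{aligned}
\Delta^2_{t+1}&=\beta_1\Delta_t^2+(1-\beta_1)(\Delta_t^1-b_t),\\
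\Delta^3_{t+1}&=-\beta_2\Delta_t^3+(1-\beta_2)(\Delta_t^1-b_t),\\
\Delta^1_{t+1}&=\Delta^1_t-\tfrac2\kappa\Delta^2_{t+1}+2\rho\Delta^3_{t+1}.
\end{aligned}\tag{5}
$$
Write this as $\Delta_{t+1}=\mathsf A\Delta_t+\mathsf Bb_t$. The characteristic polynomial of $\mathsf A$ is $Q$, and the first entry of $(qI-\mathsf A)^{-1}\mathsf B$ is $G(q)$.

Adding $\beta_1^{t+1}$ and $\beta_2^{t+1}$ to the state makes the bias-corrected recursion autonomous. Under (A2), the cycle is a hyperbolic attractor of this system. This proves the last statement of Proposition 3. It also shows that the convergence in (A1) is geometric.

We will use that $\hat M_t$ and $\hat V_t$ are moving averages with weights $\beta_{i,t}=\beta_i(1-\beta_i^t)/(1-\beta_i^{t+1})$. For $t\ge1$, these satisfy $\beta_i/2\le\beta_{i,t}\le\beta_i$ and $|\beta_{i,t}-\beta_i|\le\beta_i^{t+1}$.

**(1)** Here $\hat V_t=\zeta^2$ and $\zeta_t=(-1)^t\zeta$ for all $t$. Moreover,
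$$Q(q)=q\big(q^2+(1+\beta_2-2\rho(1-\beta_2))q+\beta_2\big).$$
The middle coefficient has absolute value less than $1+\beta_2$, so (A2) holds.

**(2)** Write $b=\beta_2$, $x_t=|\zeta_t|$ and $\sigma_t=\hat V_t^{1/2}$. Constants in this part do not depend on $b$ or $\beta_1$. Put
$$y_t=x_t-\zeta,\qquad n_t=x_t+\sigma_{t-1}-\kappa,\qquad \mu_t=|\hat M_{t-1}|-\kappa\zeta .$$
Consider the region where $|y_t|\le\frac14$, $|n_t|\le\frac18$, $|\mu_t|\le1$, and $\hat M_{t-1}\zeta_t<0$. For small $b$, the next iterate has the opposite sign, and $x_{t+1}=|\hat M_t|/\sigma_t-x_t$. We also have
$$
x_t^2-\sigma_t^2=\beta_{2,t}(2y_t-n_t)(\kappa+n_t),\qquad |\hat M_t|=\kappa x_t+O(\mathcal E_t),
$$
where $\mathcal E_t=b^2(|y_t|+|\mu_t|)+\beta_1^{t+1}$. Since $x_t/\sigma_t-1=(x_t^2-\sigma_t^2)/(\sigma_t(x_t+\sigma_t))$, there is $h_t\in[c,C]$ such that
$$
y_{t+1}=-y_t+bh_t(2y_t-n_t)+O(\mathcal E_t).
$$
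Likewise, $|n_{t+1}|\le Cb(|y_t|+|n_t|)+C\mathcal E_t$ and $|\mu_{t+1}|\le|y_t|+C\mathcal E_t$. Hence $\mathcal W_t=|y_t|+b^{1/2}|n_t|+b^{3/2}|\mu_t|$ satisfies
$$\mathcal W_{t+1}\le(1-cb)\mathcal W_t+C\beta_1^{t+1}.$$
An orbit that enters the region with $|y_t|\le\frac18$ therefore stays there and converges to the cycle. Without bias correction the last term is absent, so the cycle attracts geometrically in a norm. This gives (A2).

For $\zeta_0=\frac12$, the orbit enters at $t=1$. For $\zeta_0=0^+$, we have $x_1=1$ and $\sigma_1^2=1/(1+b)$. As $b\to0$, successive substitution gives
$$
x_2\sim\tfrac b2,\quad \sigma_2^2\sim b,\quad x_3\sim\tfrac{\sqrt b}2,\quad x_4=1-x_3+O(b),\quad x_5=x_3+O(b),\quad \sigma_5^2\sim\tfrac{5b}4 .
$$
Throughout these steps, $\hat M_t=\zeta_t(1+O(b))$ and the signs alternate. Thus $x_6,\sigma_6\to1/\sqrt5$ and $x_7\to1-1/\sqrt5$. The orbit enters at $t=7$.

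To bound $\Gamma$, put $\lambda=\beta_1+\beta_2$, $q=e^{\mathrm i\varphi}$ and $S=\sin^2(\varphi/2)$. Since $\rho=1$, we have $P=2\lambda q(q+1)$. For $q\neq-1$,
$$
\frac1G=1+\frac{\mathrm i\tan(\varphi/2)}{2\lambda}\cdot\frac{(q-\beta_1)(q+\beta_2)}q,\qquad
\operatorname{Re}\frac1G=1-\frac{(1+\beta_1\beta_2)S}{\lambda}.
$$
If $\operatorname{Re}G<0$, then $S>\lambda/2$. For small $\lambda$, it follows that
$$|1/G|\ge\frac{(1-\lambda)\sqrt S}{2\lambda}-1\ge\frac{\sqrt S}{4\lambda}.$$
Hence $-\operatorname{Re}G\le(2S/\lambda)|G|^2\le32\lambda\le64\beta_2$.

**(3)** We let $\rho\to0$. At $\rho=0$, $Q=(q+1)(q+\beta_1)(q+\beta_2)$. The simple root $-1$ moves to $-1+2\rho/\kappa+O(\rho^2)$, so (A2) holds for small $\rho>0$.

For (A1), put
$$x_t=\frac{(-1)^t\zeta_t}{\zeta},\quad E_t=\frac{(-1)^tM_t}{\kappa\zeta}-x_t,\quad \sigma_t=\frac{\hat V_t^{1/2}}{\zeta},\quad U_t=x_t+\frac{2E_t}{1-\beta_1}.$$
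Then $x_0=1$, $E_0=\beta_1$, and (1) becomes
$$
x_{t+1}=x_t+2E_t+w_t,\qquad E_{t+1}=\beta_1(E_t+w_t),\qquad U_{t+1}=U_t+w_t/\kappa,
$$
$$
w_t=2(x_t+E_t)\left(\frac1{(1-\beta_1^{t+1})(1+\rho(\sigma_t-1))}-1\right).
$$
At $\rho=0$, we have $E_t\ge0$, $x_t\ge1$ and $0\le w_t\le C\beta_1^tU_t$. Hence $E_t\to0$, and $x_t,\sigma_t,U_t$ converge to a common limit $U_\infty\in[1,\infty)$.

Let $n_t=|\sigma_t^2-U_t^2|+C_0|E_t|$ for a large constant $C_0$. Consider the region where $n_t\le\bar n$ and $U_t$ is within $\frac14$ of $[1,U_\infty]$. For small $\bar n$ and $\rho$, in this region $x_t\ge\frac12$ and
$$
w_t=-\rho h_t(U_t-1)+O(\rho n_t+\beta_1^t),\quad h_t\in[c,C],\qquad n_{t+1}\le\omega n_t+C|w_t| .
$$
The last inequality follows from $|\sigma_{t+1}^2-U_{t+1}^2|\le\beta_2|\sigma_t^2-U_t^2|+C(|E_t|+|w_t|)$.

Choose $\bar n$ small, then a time $T$ large, and then $\rho$ small. By continuity in $\rho$, the orbit is nonzero up to time $T$, with $n_T\le\bar n$ and $|U_T-U_\infty|\le\frac18$. The displayed bounds preserve $n_t\le\bar n$. They also move $U_t$ toward 1, up to an accumulated error $C(\bar n+\beta_1^T)\le\frac18$. So the orbit stays in the region. There, $\mathcal W_t=|U_t-1|+\sqrt\rho\,n_t$ satisfies $\mathcal W_{t+1}\le(1-c\rho)\mathcal W_t+C\beta_1^t$. Therefore $x_t\to1$. ∎

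### B.3 Networks with random sign weights

Let $F(z)=\alpha m^{-(D-1)/2}f_z$. In this subsection, $s$ is uniform and finitely many inputs are fixed.

**Lemma 7.** *Let $0<\nu'<\nu_D$. There are $c,c_0,C>0$ such that, with high probability, for each input, each $e=\pm1$, and all $v$ with $\|v\|_2\le m^{\nu'}$ and $\|v\|_\infty\le c_0$,*
$$
\|\nabla F(es)\|_2\le C,\qquad \|\nabla F(es+v)-\nabla F(es)\|_2\le m^{-c},\qquad \|\nabla F(es+v)\|_\infty\le m^{-\nu'-c}.
$$
*For $D=2$, these bounds hold for every sign vector. At any depth, $F(es)(x)$ converges in law to a nondegenerate Gaussian.*

*Proof.* By symmetry, take $e=1$. Write $p^1=W_1x$, $h^l=(p^l)_+$ and $p^l=m^{-1/2}W_lh^{l-1}$, so that $F=p^D$. Let $\Pi^l=\operatorname{Diag}(\mathbf 1[p^l>0])$ be the gates. Define the backward signals by $\psi^{D-1}=W_D^\top$ and $\psi^{l-1}=m^{-1/2}W_l^\top\Pi^l\psi^l$. The blocks of $\nabla F$ are
$$
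m^{-1/2}\Pi^1\psi^1x^\top,\qquad m^{-1}\Pi^l\psi^l(h^{l-1})^\top\quad(1<l<D),\qquad m^{-1/2}(h^{D-1})^\top.\tag{6}
$$

With high probability, $\|W_l\|_{\rm op}\le C\sqrt m$ for all $l$. Then $\|h^l\|_2,\|\psi^l\|_2\le C\sqrt m$, which gives the first bound.

Given the earlier layers, the entries of $p^l$ are independent symmetric Rademacher sums. The law of large numbers and Hoeffding's inequality give $\|h^l\|_2^2/m\to2^{-l}\|x\|_2^2$ for $l<D$, and $\|p^l\|_\infty\le C\sqrt{\log m}$. For $l\ge2$, the Berry–Esseen theorem shows that each entry is conditionally Gaussian up to Kolmogorov distance $C\sqrt{\log m/m}$. This proves the last claim.

If $D=2$ and $c_0$ is small, no gate changes, because $x^\top\varsigma\ne0$ for all $\varsigma$. The gradient is then a linear function of the weights, with operator norm and entries of order at most $m^{-1/2}$. All three bounds follow for every sign vector.

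Now let $D\ge3$. Each $\psi^l$ is the image of $W_D^\top$ under a matrix of norm at most $C$ that is independent of $W_D$. Hoeffding's inequality gives $\|\psi^l\|_\infty\le C\sqrt{\log m}$. Thus $\|\nabla F(s)\|_\infty\le C\log m/\sqrt m$.

Put $u=m^{(2\nu'-1)/3}$. By the Berry–Esseen bound, with high probability at most $Cum$ entries of each $p^l$ lie in $[-u,u]$. In the first layer there are none. A perturbation with $\|v\|_2\le m^{\nu'}$ changes each hidden $p^l$ by at most $Cm^{\nu'}$ in norm. It therefore changes at most $Cum+Cm^{2\nu'}/u^2\le Cum$ gates.

The change of $\Pi^l\psi^l$ is at most the change of $\psi^l$ plus $C\sqrt{um\log m}$. The change of $\psi^{l-1}$ is at most $C$ times that of $\Pi^l\psi^l$, plus $Cm^{\nu'}$. Backward induction and (6) give
$$\|\nabla F(s+v)-\nabla F(s)\|_2\le C\sqrt{u\log m}.$$
Since $(2\nu'-1)/6<-\nu'$ for $\nu'<\frac18$, both remaining bounds follow. ∎

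**Lemma 8.** *In probability, $\langle\nabla F(es)(x),\nabla F(e's)(x')\rangle\to\Theta_{ee'}(x,x')$. The matrices $\Theta_{\rm ev}(X,X)$ and $\Theta_{\rm od}(X,X)$ are positive semidefinite. They are positive definite if $D\ge3$ and no two inputs are parallel.*

*Proof.* Let $W_l$ be the blocks of $s$. The index $i=(x,e)$ refers to input $x$ and weights $es$. Given the earlier layers, the rows of $W_l$ are independent, and all Rademacher sums below are uniformly subgaussian. The Lindeberg theorem and the law of large numbers give, layer by layer,
$$\tfrac1m\langle h^l_i,h^l_{i'}\rangle\to\Sigma^l_{ii'},\qquad \tfrac1m\operatorname{tr}(\Pi^l_i\Pi^l_{i'})\to\pi^l_{ii'}:=\mathbb P(Z^l_i>0,Z^l_{i'}>0).$$

Fix $l<D$. We have $\Pi^l_i\psi^l_i=e^{D-l}N_i^\top W_D^\top$, where
$$N_i=(m^{-1/2}\Pi_i^{D-1}W_{D-1})\cdots(m^{-1/2}\Pi_i^{l+1}W_{l+1})\,\Pi_i^l .$$
Averaging over $W_D$, the quantity $\frac1m\langle\Pi^l_i\psi^l_i,\Pi^l_{i'}\psi^l_{i'}\rangle$ has mean $(ee')^{D-l}\frac1m\operatorname{tr}(N_i^\top N_{i'})$ and variance $O(1/m)$.

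To compute the trace, let $u_i^l$ be the $j$-th basis vector and put $u_i^{k+1}=m^{-1/2}\Pi_i^{k+1}W_{k+1}u_i^k$. By Hoeffding's inequality, $\|u_i^k\|_\infty\to0$ for $k>l$. We claim that for all $i,i'$,
$$m^{-1/2}\langle u^k_i,h^k_{i'}\rangle\to0,\qquad\langle u_i^k,u_{i'}^k\rangle\to\prod_{l<k'\le k}\pi^{k'}_{ii'}.$$
This is clear for $k=l$. Suppose that it holds for $k$, and let $w$ be a row of $W_{k+1}$. The vectors $(\langle w,u^k_i\rangle)_i$ and $(m^{-1/2}\langle w,h^k_i\rangle)_i$ are asymptotically independent. For $k=l$, this holds because one coordinate of $w$ has a negligible effect on the second vector. For $k>l$, it follows from the Lindeberg theorem and the vanishing covariances. Averaging over the rows proves the claim for $k+1$.

The diagonal entries of $N_i^\top N_{i'}$ are exchangeable and, with high probability, uniformly bounded. Hence $\frac1m\operatorname{tr}(N_i^\top N_{i'})\to\prod_{k=l}^{D-1}\pi^k_{ii'}$. Summing the blocks (6) gives (2).

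The matrix $\left(\begin{smallmatrix}\Theta_+&\Theta_-\\ \Theta_-&\Theta_+\end{smallmatrix}\right)$ is therefore a limit of Gram matrices. It dominates the last-layer term $\Sigma^{D-1}$, and it is orthogonally similar to $2\operatorname{Diag}(\Theta_{\rm ev},\Theta_{\rm od})$.

Suppose that no two inputs are parallel. The $2n$ functions $\varsigma\mapsto(e\,x^\top\varsigma)_+$ are then pairwise nonparallel. Indeed, a proportionality constant would be positive, and comparing odd parts would give $ex=ce'x'$ with $c>0$. For pairwise nonparallel nonzero vectors $v_i$, the functions $w\mapsto\langle w,v_i\rangle_+$ are linearly independent, since their kinks lie on distinct hyperplanes. Hence $\Sigma^2\succ0$. By induction, $\Sigma^{D-1}\succ0$ for $D\ge3$. ∎

### B.4 Proof of Theorem 4

**Step 1: the limiting equations.** Stack the two phases. On the training inputs, (4) reads $\hat f=f^0+\mathcal Kr$, where $f^0=(f_{\vartheta}(X),f_{-\vartheta}(X))$. The symmetric matrix $\mathcal K$ acts as $\gamma(\Theta_{\rm ev}-\chi\Theta_{\rm od})$ on vectors $(r,r)$, and as $\gamma(\Theta_{\rm od}-\chi\Theta_{\rm ev})$ on vectors $(r,-r)$. Since $\chi\le\Gamma$, we have $I+\mathcal K\succeq cI$.

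The convex conjugate $\ell^*$ is 1-strongly convex. Hence
$$r\mapsto\sum_e\ell^*(-r_e)+\langle f^0,r\rangle+\tfrac12r^\top\mathcal Kr$$
is strongly convex, and its minimizer is the unique solution of (4).

Suppose that $r'$ solves the same equations with $f^0+w$ in place of $f^0$. Cocoercivity of $\nabla\ell$ gives
$$c\|r-r'\|^2\le(r-r')^\top(I+\mathcal K)(r-r')\le\langle r-r',w\rangle.\tag{7}$$
Thus the solution is Lipschitz in $f^0$, and $\|r\|\le C(1+\|f^0\|)$.

**Step 2: rescaling and initialization.** Put $z=\theta/\eta$, $R=1/(\eta\sqrt\beta)$ and $H=\sqrt\gamma\,\zeta^{1-D}F$. Then $R\asymp m^\nu$ and $f_\theta=H(z)/R$. Let $J$ be the Jacobian of $H$ on the training inputs. After division of the gradient by $\beta\eta$, the iterates $z_t$ follow (1) with learning rate 1, stabilizing constant $\bar\epsilon$, and gradient
$$z_t-b_t,\qquad b_t=-R\,J(z_t)^\top\nabla\ell\big(H(z_t)/R\big).$$
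Without the force $b_t$, initialization (S) would give $z_t=\zeta_ts$. Let $\Delta_{t,k}\in\mathbb R^3$ be the deviation of the state of coordinate $k$ from the signed scalar orbit $s_k\zeta_t$, with the third entry multiplied by $s_ke_{t-1}/(2\zeta)$. Under (S), $\Delta_0=0$.

Under (G), write $z_0=\bar\tau w$, where $\bar\tau\le m^{-3}$ and $w$ is standard Gaussian. As a function of one weight, $L$ is piecewise strictly convex with finitely many pieces. So no coordinate of $g_0$ vanishes, almost surely, and $z_1=z_0-s$. Operator norm bounds give $\|z_0\|_2\le Cm\bar\tau$ and $\|b_0\|_2\le CR\bar\tau^{D-1}$ with high probability. Thus $\|\Delta_1\|_2\le Cm^{-2}$, and we start the analysis at $t=1$.

We next compare $s$ with the uniform vector $\operatorname{sign}(w)$.

- If $D\ge3$, all $O(m^2)$ entries of $w$ exceed $m^{-5/2}$ in absolute value with high probability. Then $s=\operatorname{sign}(w)$.
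- If $D=2$, the block of $b_0$ belonging to neuron $j$ has norm at most $CRm^{-1/2}\bar\tau\|w_j\|_2$. Its signs can change only if $\min_k|w_{jk}|\le CRm^{-1/2}\|w_j\|_2$. These events are independent and have probability $O(Rm^{-1/2})$. With high probability, at most $CR\sqrt m=o(m)$ neurons are affected. This changes $H(\pm s)$ by $O(R)$ and the Gram matrices by $o(1)$.

In every case, the three bounds of Lemma 7 and the limit in Lemma 8 hold for $s$, and $H(\pm s)=O_{\mathbb P}(1+R)$.

Now put $\bar R=R+\sqrt{\log m}$, $B=\bar R/R$ and $\bar\ell(y)=B^{-2}\ell(By)$. The loss $\bar\ell$ is convex with a 1-Lipschitz gradient, and $\|\nabla\bar\ell(0)\|\le C$. We have
$$b_t=-\bar R\,J(z_t)^\top\nabla\bar\ell\big(H(z_t)/\bar R\big).$$
Write $\Phi_e=J(e\zeta s)$ and $o_e=H(e\zeta s)/\bar R$. Fix $\Lambda>\gamma\|\Theta_+(X,X)\|_{\rm op}$ with $\Lambda\Gamma<1$. By Lemma 8, $\Phi_e\Phi_{e'}^\top\to\gamma\Theta_{ee'}(X,X)$. So, with high probability, $\|\Phi_e\|_{\rm op}^2\le\Lambda$ and $\|o_e\|\le C$.

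We work on this event and on the event of Lemma 7, with $\max(\nu,0)<\nu'<\nu_D$. Steps 3 and 4 are deterministic.

**Step 3: the linearized system contracts.** Let $\mathsf A$ and $\mathsf B$ from (5) act on each coordinate. Write $\xi^1$ for the vector of first entries of $\xi$, and define
$$\mathcal F_e(\xi)=\mathsf A\xi+\mathsf B\,u_e(\xi^1),\qquad u_e(y)=-\Phi_e^\top\nabla\bar\ell(o_e+\Phi_ey).$$

We use the strict discrete-time Kalman–Yakubovich–Popov lemma [20] in the following form. If $\mathsf A$ has spectral radius less than one and $\operatorname{Re}G(q)+1/\Lambda>0$ for $|q|=1$, then there is a quadratic form $|\cdot|_*^2$ on $\mathbb R^3$ with
$$|\mathsf A\xi+\mathsf Bu|_*^2-|\xi|_*^2<2u\xi^1+2u^2/\Lambda\qquad\text{for all }(\xi,u)\ne0 .\tag{8}$$
Both hypotheses hold here. Taking $u=0$ and using the stability of $\mathsf A$ shows that the form is positive definite. By compactness, (8) remains true with $\omega^2|\xi|_*^2$ in place of $|\xi|_*^2$, for some $\omega<1$.

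The map $-u_e$ is the gradient of a convex $\Lambda$-smooth function. Therefore
$$\langle u_e(y)-u_e(y'),y-y'\rangle\le-\|u_e(y)-u_e(y')\|_2^2/\Lambda .$$
Apply (8) to each coordinate of the difference of two states, and sum. This shows that both $\mathcal F_+$ and $\mathcal F_-$ are $\omega$-contractions in the norm $\|\xi\|_*^2=\sum_k|\xi_k|_*^2$. Hence there is a unique pair with $\xi_{-e}=\mathcal F_e(\xi_e)$, and $\|\xi_e\|_2\le C$.

A stable linear system multiplies a constant input by $G(1)=1$ and an alternating input by $G(-1)=-\chi$. Thus $y_e=\xi_e^1$ satisfies
$$y_e=\tfrac{1-\chi}2\,u_e(y_e)+\tfrac{1+\chi}2\,u_{-e}(y_{-e}).\tag{9}$$

**Step 4: Adam follows this system for all time.** Let $\mu=m^{-c}$, with $c\le1$ as in Lemma 7, and put $\tilde\xi_t=\Delta_t/\bar R$. We prove by induction that
$$\|\Delta_t\|_\infty\le\mu\log m,\qquad\|\tilde\xi_t\|_2\le\log m.\tag{10}$$
This holds at the starting time. Suppose that it holds up to time $t$.

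By (A1), $|\zeta_t|\in[c,C]$. By homogeneity, Lemma 7 therefore applies around $\zeta_ts$. Integrating its second bound, and using $\zeta_t=e_t\zeta+O(\omega^t)$, we obtain
$$
\|J(z_t)-\Phi_{e_t}\|_{\rm op}\le C(\omega^t+\mu),\qquad
\Big\|\frac{H(z_t)}{\bar R}-o_{e_t}-\Phi_{e_t}\tilde\xi_t^1\Big\|\le C(\omega^t+\mu)(1+\|\tilde\xi_t\|_2).\tag{11}
$$
In particular, $\|\nabla\bar\ell(H(z_t)/\bar R)\|\le C(1+\|\tilde\xi_t\|_2)\le C\log m$. The third bound of Lemma 7 then gives
$$\|b_t\|_\infty\le C\bar R\,m^{-\nu'}\mu\log m\le\mu .$$

Along the scalar orbit, $\hat V_t\ge(1-\beta_2)\zeta_t^2\ge c$. The update (1) thus has uniformly bounded second derivatives near that orbit. Its first derivatives differ from (5) by $O(\omega^t)$. Hence, for every coordinate $k$,
$$
|\Delta_{t+1,k}-\mathsf A\Delta_{t,k}-\mathsf Bb_{t,k}|\le C\lambda_t\big(|\Delta_{t,k}|+|b_{t,k}|\big),\qquad\lambda_t=\omega^t+\mu\log m.\tag{12}
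$$
By (8) with $u=0$, this gives
$$|\Delta_{t+1,k}|_*\le(\omega+C\lambda_t)|\Delta_{t,k}|_*+C\mu .$$
Next, sum the squares in (12) and use (11). This yields $\|\tilde\xi_{t+1}-\mathcal F_{e_t}(\tilde\xi_t)\|_2\le C\lambda_t(1+\|\tilde\xi_t\|_2)$. So $d_t=\|\tilde\xi_t-\xi_{e_t}\|_*$ satisfies
$$d_{t+1}\le(\omega+C\lambda_t)d_t+C\lambda_t .$$

The same two recursions hold at all earlier times. The terms $\omega^t$ are summable and $\mu\log m\to0$. Therefore any product of $j$ consecutive factors $\omega+C\lambda_t$ is at most $C\omega_1^j$, for some $\omega_1<1$. It follows that, for some $\omega_2<1$,
$$\|\Delta_{t+1}\|_\infty\le C\mu,\qquad d_{t+1}\le C(\omega_2^{t}+\mu\log m).\tag{13}$$
For large $m$, this proves (10) at time $t+1$.

**Step 5: identifying the predictor.** The first bound in (13) proves the statement about the weights.

The estimate (11) also holds at the test input $x$. By (13), there is $c'>0$ such that for all $t\ge\log m$,
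$$f_{\theta_t}(x)=\tilde f_{e_t}(x)+O(Bm^{-c'}),\qquad \tilde f_e(x)=f_{e\vartheta}(x)+B\langle\nabla H(e\zeta s)(x),y_e\rangle .$$
The error is $o(1+1/R)$.

Put $\tilde r_e=-\nabla\ell(\tilde f_e(X))$, so that $Bu_e(y_e)=\Phi_e^\top\tilde r_e$. By (9), $\tilde f_\pm$ solves (4) with $\gamma\Theta_\pm$ replaced by the empirical Gram kernels. These converge by Lemma 8. Applying (7) with $\|w\|=o_{\mathbb P}(1)\|\tilde r\|$ gives $\|\tilde r-r\|=o_{\mathbb P}(1)\|r\|$. Finally, $\|r\|=O_{\mathbb P}(1+1/R)$ by Steps 1 and 2. Hence $\tilde f_e(x)-\hat f_e(x)=o_{\mathbb P}(1+m^{-\nu})$. ∎

### B.5 Proofs of Corollaries 5 and 6 and Theorem 2

In these statements, $s$ equals a uniform sign vector with high probability. By Lemma 7, $m^\nu f_{e\vartheta}(x)$ converges in law to a nondegenerate Gaussian. For the squared loss, (4) gives
$$r=(I+\mathcal K)^{-1}\big((Y,Y)-f^0\big).\tag{14}$$

*Proof of Corollary 5.* If $\nu>0$, then $f_{\pm\vartheta}\to0$ at each fixed input. By (14), both $r_+$ and $r_-$ converge to $(I+k(X,X))^{-1}Y$. Substituting this into (4) proves (1).

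If $\nu<0$, then $\|r\|\ge c\|f^0\|-C$. This is of order $m^{-\nu}$ in probability, while the error in Theorem 4 is $o_{\mathbb P}(m^{-\nu})$. This proves (2). ∎

*Proof of Corollary 6.* The limiting loss is $\frac12\|(I+k(X,X))^{-1}Y\|_2^2$.

In (1), the setting is admissible by Proposition 3(1), and $k=\gamma\Theta_{\rm ev}\succeq0$. The claim follows by diagonalizing $k(X,X)$.

In (2), Proposition 3(3) provides admissible settings with arbitrarily large $\chi$. The derivative of the limiting loss at $\gamma=0$ is $Y^\top(\chi\Theta_{\rm od}-\Theta_{\rm ev})Y$, which is positive for large $\chi$. A sufficiently small gain proves the claim. ∎

*Proof of Theorem 2.* For any $\gamma$, Proposition 3(2) gives $\bar b$ such that the stated settings are admissible and satisfy $\gamma\Gamma\|\Theta_+(X,X)\|_{\rm op}<1$. Theorem 4 then applies with $\chi=0$. It remains to choose $\gamma$.

In case (1), Lemma 8 gives $\mathcal K\succeq c\gamma I$, with $c$ depending only on $X$ and $D$. By (14), $\|r\|\le C(1+\|f^0\|)/\gamma$. If $\nu>0$, then $f^0\to0$. If $\nu=0$, the definition of the gain gives
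$$f_{e\vartheta}=(\gamma\beta_0)^{D/(2D-2)}F(es).$$
The exponent is at most $\frac34$, and $F(es)$ is tight with a limit law independent of $\gamma,\beta_1,\beta_2$. In both situations, a large $\gamma$ makes $\|r\|\le\iota/2$ with probability at least $1-\iota/2$ for large $m$.

In case (2), the second term of $\Theta_{\rm ev}$ in (3) is one quarter of the entrywise product of $XX^\top$ with a positive semidefinite matrix of unit diagonal. By the Schur product theorem, $\Theta_{\rm ev}(X,X)\succeq\frac14\lambda_{\min}(XX^\top)I$. By Corollary 5, the residual converges to $(I+\gamma\Theta_{\rm ev}(X,X))^{-1}Y$. Its norm is at most $\iota/2$ for large $\gamma$.

In both cases, the uniform approximation in Theorem 4 completes the proof. ∎
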